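# The breakdown point and the sharp error of adversarially robust quantum state learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Braverman, Chia and Liu showed that a rank-$r$ state can be learned to error $\tilde\Theta(\gamma\sqrt r)$ when an adversary rewrites a $\gamma$-fraction of the single-copy measurement outcomes. We ask at exactly which $\gamma$ learning becomes impossible. In high dimension, the answer is
$$\kappa_r=\frac{r^re^{-r}}{r!},$$
which is $1/e$ for pure states. Below $\kappa_r$, one fixed measurement gives an estimate whose trace distance from the state is bounded away from 1. Above $\kappa_r$, no adaptive algorithm does so, with any number of copies. For pure states we reach the threshold in polynomial time, with a number of copies linear in the dimension $d$.

We also determine the optimal error up to a factor $1+o(1)$ as $r\to\infty$, uniformly in $d$ and $\gamma$. For $r=o(d)$ it is $\min\{1,\gamma\sqrt{2\pi r}\}$. For general states, with $a=\gamma\sqrt{2\pi d}$, it is $a/2$ when $a\le1$ and $a^2/(1+a^2)$ when $a\ge1$. Two rounds of measurements attain this error. One round does not: for general states and small $a$, it loses a factor of at least $2/\sqrt3-o(1)$.

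## 1 Introduction

Quantum state tomography turns a list of measurement outcomes into a description of a state. Aliakbarpour, Braverman, Chia and Liu [ABCL25] studied what happens when an adversary edits a $\gamma$-fraction of that list. They proved that the optimal non-adaptive error for rank-$r$ states is $\gamma\sqrt r$, up to constant and logarithmic factors.

Robust statistics has a second basic measure of robustness, the *breakdown point* [Ham71]. This is the corruption level at which an estimate becomes useless. A rate with unspecified constants does not locate it. For example, the known bounds do not say whether anything can be learned about a pure state when 30% of the outcomes are forged.

The classical version of this question is trivial. A distribution supported on $r$ unknown points of a huge domain stays visible at every $\gamma<1$, because the surviving samples pile up on those points. A quantum learner does not know in which basis the samples would pile up. This leads to our question.

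> **What fraction of the outcomes must an adversary change to erase a quantum state, and exactly how much error can it cause with fewer changes?**

### 1.1 Adversarial corruption model with adaptive measurements

An algorithm has a random seed and $n$ copies of a state $\rho$ on $\mathbb C^d$ of rank at most $r$. It works in rounds. In each round it chooses one POVM for each of some fresh copies, based on the seed and the outcomes *reported* so far.

The adversary knows $\rho$, the seed and the POVMs. It sees the true outcomes of the round and decides what to report. Over the whole run it may change at most $\gamma n$ outcomes. One round is the non-adaptive model of [ABCL25], and $n$ rounds give full adaptivity.

The algorithm outputs a state $\hat\rho$, which may have any rank. The error is $T(\rho,\hat\rho)=\frac12\|\rho-\hat\rho\|_1$, so error 1 is trivial. Call $\varepsilon$ *achievable* if, for all large $n$, some algorithm has error at most $\varepsilon$ with probability at least $0.99$ for every state and adversary. Let $\varepsilon^*(\gamma,r,d)$ be the infimum of the achievable errors. Define $\varepsilon^*_{\rm NA}$ in the same way for non-adaptive algorithms. The *breakdown point* for rank $r$ is
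$$\sup\{\gamma:\ \sup_d\varepsilon^*(\gamma,r,d)<1\}.$$

### 1.2 Results

Our first result is that the breakdown point equals $\kappa_r$. The first values are $0.368$, $0.271$ and $0.224$, and $\kappa_r\sim1/\sqrt{2\pi r}$.

**Theorem 1 (Breakdown point).** *Let $\theta=\gamma/\kappa_r$.*

*(a) Suppose $0<\theta<1$ and $n\ge C\,\frac{dr}{\gamma^2}\cdot\frac{\log(2/(1-\theta))}{(1-\theta)^4}$, where $C$ is a universal constant. There is an algorithm that applies the uniform POVM to every copy and, with probability at least $0.99$, achieves*
$$T(\rho,\hat\rho)\le\frac{C\theta}{C\theta+(1-\theta)^2}.$$

*(b) Suppose $\theta>1$, and fix $\gamma$, $r$ and $\varepsilon<1$. As $d\to\infty$, the worst-case probability of achieving error at most $\varepsilon$ tends to $0$, uniformly over $n$ and over adaptive algorithms.*

For $\theta\le1/2$, part (a) gives error $O(\gamma\sqrt r)$ from $O(dr/\gamma^2)$ copies. This removes the logarithmic factors from both the error and the copy complexity of [ABC+25].

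For large rank we find the whole error curve. Define
$$a=\gamma\sqrt{2\pi d},\qquad x_*=\min\Big\{\frac rd,\ \frac12,\ \frac1{1+a^2}\Big\},\qquad\Phi=a\sqrt{x_*(1-x_*)}.$$

**Theorem 2 (Sharp error).** *For every $\delta>0$ there is an $r_0$ such that, for all $d\ge r\ge r_0$ and all $\gamma\in(0,1)$,*
$$(1-\delta)\Phi\le\varepsilon^*(\gamma,r,d)\le(1+\delta)\Phi .$$
*The upper bound is attained with two rounds and $O_\delta(dr/\gamma^2)$ copies.*

The cases $r=o(d)$ and $r=d$ give the formulas in the abstract. The second round cannot be dropped in general.

**Theorem 3 (Adaptivity improves robustness).** *As $d\to\infty$ through even integers, uniformly for $0<a\le\sqrt3/2$,*
$$\varepsilon^*_{\rm NA}(\gamma,d,d)\ge(1-o(1))\frac a{\sqrt3}=\Big(\frac2{\sqrt3}-o(1)\Big)\varepsilon^*(\gamma,d,d).$$

The algorithms behind Theorems 1 and 2 are not computationally efficient. For pure states, a different measurement reaches the breakdown point efficiently.

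**Theorem 4 (Efficient algorithm).** *Fix $\gamma<1/e$. There is a non-adaptive algorithm that uses $O_\gamma(d)$ copies of a pure state $|\phi\rangle$ and $O_\gamma(d^3)$ arithmetic operations. With probability at least $0.99$, its output satisfies $\langle\phi|\hat\rho|\phi\rangle\ge c\,(1/e-\gamma)^2$, where $c>0$ is universal.*

We leave open the exact error at fixed small rank, the exact non-adaptive error, and efficient algorithms that reach $\kappa_r$ for $r\ge2$.

### 1.3 Related work

**Robust quantum state learning.** The model, the use of the uniform POVM in it, and the conversion of couplings into attacks come from [ABCL25]. The follow-up [ABC+25] treats shadow tomography and obtains error $\tilde O(\gamma\sqrt r)$ from $\tilde O(dr/\gamma^2)$ copies. Both prove lower bounds for non-adaptive measurements, and neither determines a threshold or a leading constant. Without corruption, adaptivity does not change the order of the copy complexity in trace distance [CHL+23, NZ26].

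**Distinguishing two states.** Ambainis and Emerson [AE07] gave the fourth-moment argument that we use in Lemma 7(i). Matthews, Wehner and Winter [MWW09] computed the bias of the uniform POVM on pairs of normalized projectors, and found its worst-case constant $(1+o(1))\sqrt{2/(\pi d)}$. Lemma 9 is a closed form of their computation.

The number $1/e$ is known in random circuit sampling as the distance between Porter–Thomas statistics and the uniform distribution. Our rank-one test is a variant of the heavy-output test of Aaronson and Chen [AC17]. These works compare two distributions. Our upper bounds have to control all the states that could explain one corrupted data set.

**Classical robust estimation and coding.** Our candidate set follows the minimum-distance method of Yatracos [Yat85]. Bounding the number of unrelated explanations of the data is the viewpoint of list decoding [Bli86] and list-decodable learning [CSV17]. The three-state attack in Theorem 3 parallels the fact that binary codes have the same zero-rate radius for list sizes one and two [Bli86]. Sharp thresholds are known in phase retrieval when a fraction of real-valued intensities is corrupted [HLX23], which is a different model.

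## 2 Technical overview

### 2.1 Lower bounds

The adversary makes the outcomes of a random rank-$k$ component look like those of the maximally mixed state. For every measurement, this costs at most $\kappa_k$ per unit of weight on average. The reports are then independent of the hidden component, so an adaptive algorithm cannot find a better measurement. Optimizing the rank and the weight of the component gives $\Phi$.

Against a non-adaptive algorithm there is a second attack. By reporting the pointwise median of three outcome densities, the adversary confuses three states for the price of two.

### 2.2 Tomography algorithms

The usual analysis shows that any two states consistent with the data are close. This cannot reach the threshold. Under the uniform POVM, two orthogonal pure states have outcome distributions at distance $1/2$ [MWW09], so they can be confused once $\gamma>1/4$.

**Balanced tests.** We compare $m$ candidate states at once, with one threshold test for each. If the tests are nearly uncorrelated, their average is nearly constant. A small correction makes the average *exactly* constant at every outcome, so the adversary cannot affect it. Comparing this constant with the candidates' predictions shows that, below $\kappa_r$, they cannot all be unrelated. The minimax theorem then gives one state that overlaps all of them.

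**The second round.** At large rank, the same argument shows that the candidates exceed the optimal error only along a bounded number of observables. We measure those observables directly.

**Efficiency.** We split the space into random blocks of constant dimension and solve the problem in each block by exhaustive search. One eigendecomposition combines the answers.

## 3 Preliminaries

### 3.1 States, measurements and the Haar measure

For Hermitian matrices, write $\langle A,B\rangle=\operatorname{Tr}[AB]$. If $\rho$ has rank at most $r$ and $\sigma$ is a state, then $\rho-\sigma$ has at most $r$ positive eigenvalues. Hence
$$T(\rho,\sigma)=\max\{\langle P,\rho-\sigma\rangle:\ P\text{ a projector of rank at most }r\}.\tag{1}$$

Let $\mathcal M(\rho)$ be the outcome distribution of a POVM $\mathcal M$. With respect to $\mathcal M(I/d)$, it has a density $y\mapsto d\langle E_y,\rho\rangle$, where each $E_y$ is a state.

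**Fact 5** ([MM13, Corollary 17]). *Let $U_1,\dots,U_J$ be independent Haar unitaries on $\mathbb C^d$. If $F$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then $\Pr[F\ge\mathbb EF+s]\le e^{-ds^2/(12L^2)}$ for all $s>0$. In particular, $\operatorname{Var}F=O(L^2/d)$.*

A Haar projector of rank $k$ is $P=UP_0U^\dagger$. The map $U\mapsto P$ is $2$-Lipschitz into the Hilbert–Schmidt norm and $2\sqrt k$-Lipschitz into the trace norm.

**Fact 6 (Minimax theorem).** *For any family $(F_z)$ of affine functions on states, $\min_\sigma\sup_zF_z(\sigma)=\sup_\mu\min_\sigma\mathbb E_{z\sim\mu}F_z(\sigma)$, where $\mu$ ranges over finitely supported distributions.*

### 3.2 Gaussian form of the uniform POVM

The uniform POVM returns a unit vector $v$ with density $d\langle v|\rho|v\rangle$. Let $\Gamma_k$ denote a Gamma variable with shape $k$ and scale 1. Our algorithms multiply each reported vector by an independent copy of $\sqrt{\Gamma_{d+1}}$. A clean outcome then has density $\langle g|\rho|g\rangle$ with respect to the standard complex Gaussian law of $g$.

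For a function $f$ of $g$, let $\mathbb Ef$ and $\operatorname{sd}(f)$ be its Gaussian mean and standard deviation. Define
$$\mathbb E_\tau f=\mathbb E[f(g)\langle g|\tau|g\rangle],\qquad Z_A=\langle g|A|g\rangle-\operatorname{Tr}A,\qquad s_A=\mathbf 1\{Z_A>0\}.$$
For states $\tau,\tau'$ we have $\mathbb E_\tau f-\mathbb E_{\tau'}f=\mathbb E[fZ_{\tau-\tau'}]$. If $A$ has eigenvalues $\lambda_i$, then $Z_A=\sum_i\lambda_i(X_i-1)$ with independent standard exponentials $X_i$. We also use
$$\mathbb E(\Gamma_k/k-1)_+=\Pr[\Gamma_{k+1}>k]-\Pr[\Gamma_k>k]=\kappa_k.\tag{2}$$
The sequence $\kappa_k$ decreases, since $\kappa_{k+1}/\kappa_k=(1+1/k)^k/e$.

**Lemma 7.**

*(i) $\mathbb EZ_A^2=\|A\|_{\rm HS}^2$ and $\mathbb E(Z_A)_+\ge\|A\|_{\rm HS}/6$. If $A\ne0$, then $1/36\le\mathbb Es_A\le35/36$.*

*(ii) If $P$ is a projector of rank $k\ge1$, then $\mathbb E_\tau s_P=\mathbb Es_P+\kappa_k\langle P,\tau\rangle$.*

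*(iii) Let $P_1,\dots,P_m$ be independent draws from a finitely supported distribution $\mu$ on projectors, and let $\lambda=\|\mathbb E_\mu P\|_{\rm op}$. The expected value of $\operatorname{sd}(\frac1m\sum_js_{P_j})$ is at most $\frac12(1/\sqrt m+\sqrt\lambda)$.*

*Proof.* (i) We have $\mathbb EZ_A^2=\sum\lambda_i^2$ and $\mathbb EZ_A^4=3(\sum\lambda_i^2)^2+6\sum\lambda_i^4\le9\|A\|_{\rm HS}^4$. Hölder's inequality gives
$$2\,\mathbb E(Z_A)_+=\mathbb E|Z_A|\ge(\mathbb EZ_A^2)^{3/2}/(\mathbb EZ_A^4)^{1/2}\ge\|A\|_{\rm HS}/3.$$
By Cauchy–Schwarz, $\Pr[Z_A>0]\ge1/36$. The same holds for $-A$.

(ii) Diagonalize $P$. The off-diagonal entries of $\tau$ contribute nothing, by phase symmetry. The variable $\langle g|P|g\rangle$ has law $\Gamma_k$. Weighting by $|g_i|^2$ changes this law to $\Gamma_{k+1}$ if coordinate $i$ lies in the range of $P$, and leaves it unchanged otherwise. Now apply (2).

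(iii) View $\mathbb C^d$ as $\mathbb R^{2d}$. Conditional expectation given $Pg$ acts on the degree-$q$ Hermite coefficient tensor as $P^{\otimes q}$. For $q\ge1$ we have $P^{\otimes q}\preceq P\otimes I^{\otimes(q-1)}$. So every mean-zero $h$ satisfies $\mathbb E_\mu\|\mathbb E[h\mid Pg]\|_2^2\le\lambda\|h\|_2^2$. Taking $h=\mathbb E_\mu[s_P-\mathbb Es_P]$ gives
$$\|h\|_2^2=\mathbb E_\mu\,\mathbb E\big[(s_P-\mathbb Es_P)\,\mathbb E[h\mid Pg]\big]\le\tfrac12\sqrt\lambda\,\|h\|_2 .$$
The expected variance of $\frac1m\sum_js_{P_j}$ is at most $\frac1{4m}+\|h\|_2^2\le\frac1{4m}+\frac\lambda4$. Jensen's inequality finishes the proof. ∎

When a matrix has no dominant eigenvalue, its quadratic form behaves like a Gaussian.

**Lemma 8.** *For every $\zeta>0$ there is a $\xi>0$ such that the following holds in every dimension. Let $A,B$ be Hermitian, with Hilbert–Schmidt norm $1$ and operator norm at most $\xi$.*

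*(i) If $\langle A,B\rangle=0$, then $|\operatorname{Cov}(s_A,s_B)|\le\zeta$.*

*(ii) For every Hermitian $\Delta$, $\big|\mathbb E[s_AZ_\Delta]-\langle A,\Delta\rangle/\sqrt{2\pi}\big|\le\zeta\|\Delta\|_{\rm HS}$.*

*Proof.* Suppose there is a sequence of counterexamples with $\xi\to0$.

For (i), Lyapunov's central limit theorem applies to each $Z_{uA+vB}$. Hence $(Z_A,Z_B)$ converges to a pair of independent standard normals, and the covariance tends to 0.

For (ii), normalize $\|\Delta\|_{\rm HS}=1$. Along a subsequence, $\langle A,\Delta\rangle\to b$ and $(Z_A,Z_\Delta)$ converges in law to some $(G,W)$, with $G$ standard normal. In the eigenbasis of $A$,
$$\mathbb E[e^{iuZ_A}Z_\Delta]=\mathbb E[e^{iuZ_A}]\sum_j\Delta_{jj}\frac{iu\lambda_j}{1-iu\lambda_j}=\mathbb E[e^{iuZ_A}]\big(iu\langle A,\Delta\rangle+O(u^2\xi)\big).$$
The variables $Z_\Delta$ have second moment 1, so they are uniformly integrable. Therefore $\mathbb E[e^{iuG}W]=iub\,e^{-u^2/2}=\mathbb E[e^{iuG}\,bG]$ for all real $u$. This means $\mathbb E[W\mid G]=bG$. It follows that $\mathbb E[s_AZ_\Delta]\to b\,\mathbb EG_+=b/\sqrt{2\pi}$, a contradiction. ∎

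## 4 Lower bounds

### 4.1 The erasure attack

For $1\le k<d$ and $x=k/d$, let $\kappa_{k,d}=(1-x)\binom dkx^k(1-x)^{d-k}$. The standard Stirling bounds on binomial coefficients [MS77, Ch. 10, Lemma 7] give
$$\sqrt{\frac{1-x}{8k}}\le\kappa_{k,d}\le\sqrt{\frac{1-x}{2\pi k}}.\tag{3}$$

**Lemma 9.** *Let $P$ be a Haar projector of rank $k$. For every POVM $\mathcal M$,*
$$\mathbb E_P\,d_{\rm TV}\big(\mathcal M(P/k),\mathcal M(I/d)\big)\le\kappa_{k,d}\le\kappa_k.$$

*Proof.* The distance is the average of $(d\langle E_y,P\rangle/k-1)_+$ over $y\sim\mathcal M(I/d)$. By convexity, the expectation over $P$ is largest when $E_y$ is pure. In that case $\beta=\langle E_y,P\rangle$ has law $\mathrm{Beta}(k,d-k)$.

The derivative of $\beta^k(1-\beta)^{d-k}$ is $\beta^{k-1}(1-\beta)^{d-k-1}(k-d\beta)$. Integrating it over $[x,1]$ gives $\mathbb E(d\beta/k-1)_+=\kappa_{k,d}$.

Finally, $\Gamma_k$ has the law of $\beta\Gamma_d$ with independent factors. Jensen's inequality and (2) give $\kappa_{k,d}\le\kappa_k$. ∎

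**Lemma 10.** *Let $1\le k\le3d/4$ and $t\in(0,1]$ satisfy $t\kappa_{k,d}\le(1-\delta)\gamma$. Let $\rho_P=(1-t)|0\rangle\langle0|+tP/k$, with $P$ a Haar projector of rank $k$. For every adaptive algorithm there is an adversary such that*
$$\Pr[T(\rho_P,\hat\rho)\le\varepsilon]\le\sup_\sigma\Pr_P[T(\rho_P,\sigma)\le\varepsilon]+O\Big(\frac1{\delta^2d}+\frac1{\delta^2\gamma n}\Big).$$

*Proof.* First ignore the budget, and let $\bar\rho=\mathbb E\rho_P$. On copy $i$, the adversary uses a maximal coupling to turn the outcome from $\mathcal M_i(\rho_P)$ into a sample from $\mathcal M_i(\bar\rho)$. The seed, the reports, the POVMs and $\hat\rho$ are then jointly independent of $P$. So the success probability is at most the supremum in the statement.

Given $P$ and the past, outcome $i$ is changed with probability
$$c_i=t\,d_{\rm TV}\big(\mathcal M_i(P/k),\mathcal M_i(I/d)\big).$$
Let $\bar c=\frac1n\sum_ic_i$, and condition on the POVMs, which leaves $P$ Haar distributed. By Lemma 9, $\bar c$ has mean at most $(1-\delta)\gamma$. It is $(t/\sqrt k)$-Lipschitz in $U$. By Fact 5 and (3), its variance is $O(t^2/(kd))=O(\gamma^2/d)$.

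Now remove the conditioning. The fraction of changed outcomes minus $\bar c$ is an average of martingale differences, with second moment at most $\mathbb E\bar c/n\le\gamma/n$. By Chebyshev's inequality, the probability of exceeding the budget is bounded by the stated error term. The actual adversary follows this strategy until its budget runs out. ∎

*Proof of Theorem 1(b).* Take $k=r$, $t=1$ and $\delta=1-1/\theta$. For a fixed state $\sigma$, we have $T(P/r,\sigma)\ge1-\langle P,\sigma\rangle$. The variable $\langle P,\sigma\rangle$ has mean $r/d$ and is 2-Lipschitz. So for large $d$, the supremum in Lemma 10 is at most $e^{-cd}$, with $c=c(\varepsilon)>0$. This proves the claim for $n\ge\sqrt d$.

For $n<\sqrt d$, no corruption is needed. The algorithm is a POVM on a space of dimension $d^n$, and $(P/r)^{\otimes n}\preceq I$. Its average success probability is therefore at most $d^ne^{-cd}\to0$. ∎

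Define
$$\Psi(x)=\min\{1-x,\ a\sqrt{x(1-x)}\}.$$
This function is concave on $[0,1]$ and vanishes at both ends. Its maximum over $[0,r/d]$ is $\Psi(x_*)=\Phi$.

*Proof of the lower bound in Theorem 2.* Let $r\ge4$ and $k=\min\{\lceil x_*d\rceil,r-1\}$. Then $1\le k\le3d/4$, and $\rho_P$ has rank at most $r$. Either $x_*\le k/d\le x_*+1/d$, or $(1-1/r)x_*\le k/d\le x_*$. In both cases, concavity gives $\Psi(k/d)\ge(1-2/r)\Phi$.

Set $t=\min\{1,(1-\delta)\gamma/\kappa_{k,d}\}$. By (3), $t(1-k/d)\ge(1-\delta)\Psi(k/d)$.

Fix a state $\sigma$ and let $A=\sigma-(1-t)|0\rangle\langle0|$, which has trace $t$. We may assume that $T(\rho_P,\sigma)\le t$ for some $P$, and then $\|A\|_1\le3t$. For every $P$,
$$T(\rho_P,\sigma)\ge\langle P,\rho_P-\sigma\rangle=t-\langle P,A\rangle .$$
The right side has mean $t(1-k/d)\ge t/4$ and is $6t$-Lipschitz. Hence $T(\rho_P,\sigma)\le(1-\delta)t(1-k/d)$ has probability $e^{-\Omega(\delta^2d)}$.

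By Lemma 10, $\varepsilon^*\ge(1-\delta)^2(1-2/r)\Phi$ once $r$ is large in terms of $\delta$. Rescaling $\delta$ gives the claim. ∎

### 4.2 The median attack on non-adaptive algorithms

*Proof of Theorem 3.* Fix $\delta\in(0,1)$ and let $t=(1-\delta)2a/\sqrt3<1$. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and let $U$ be a Haar unitary. For $j=1,2,3$, set
$$B_j=\big(\cos\tfrac{2\pi j}3\,\mathsf X+\sin\tfrac{2\pi j}3\,\mathsf Z\big)\otimes I_{d/2},\qquad\rho_j=\frac{I+tUB_jU^\dagger}d .$$
Since $\sum_jB_j=0$, every $\sigma$ satisfies $\sum_j\langle UB_jU^\dagger,\rho_j-\sigma\rangle=3t$. So $T(\rho_j,\sigma)\ge t/2$ for at least one $j$.

Fix the seed. This fixes all the POVMs, independently of $U$. For one POVM $\mathcal M$, let $p_j>0$ be the density of $\mathcal M(\rho_j)$ with respect to $\mathcal M(I/d)$. Let $p$ be the pointwise median of $p_1,p_2,p_3$, and let $z=\int p$. When the state is $\rho_j$, the adversary couples the outcome to the density $p/z$. The probability of a change is at most
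$$\tfrac12\|p_j-p\|_1+\tfrac12|z-1|.$$

Pointwise, $\sum_j|p_j-p|=\frac12\sum_{j<l}|p_j-p_l|$. A fixed unitary permutes the $B_j$ cyclically. Also, $\rho_1-\rho_2=\sqrt3\,t\,(2P/d-I/d)$ for a Haar projector $P$ of rank $d/2$. Lemma 9 and (3) therefore give
$$\mathbb E\,\tfrac12\|p_j-p\|_1=\tfrac12\,\mathbb E\,d_{\rm TV}(p_1,p_2)\le\frac{\sqrt3\,t}{2\sqrt{2\pi d}}=(1-\delta)\gamma .$$

Conjugation by $\mathsf Y\otimes I$ negates every $B_j$, so $\mathbb Ez=1$. Both $z$ and $\|p_j-p\|_1$ are $O(t/\sqrt d)$-Lipschitz in $U$. Their standard deviations are thus $O(t/d)=O(\gamma/\sqrt d)$.

Average over the $n$ POVMs and apply Markov's inequality. Except with probability $O(1/(\delta\sqrt d))$ over $U$, the expected fraction of changes is at most $(1-\delta/2)\gamma$. Given such a $U$, the budget is exceeded with probability $O(1/(\delta^2\gamma n))$.

Without the budget, and given $U$, the reports have the same law for all three $j$. So for uniform $j$, the error is at least $t/2=(1-\delta)a/\sqrt3$ with probability at least $1/3$. Enforcing the budget lowers this probability by at most the two small terms above. The comparison with $\varepsilon^*$ follows from Theorem 2, because $\Phi=a/2$ here. ∎

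## 5 Robust tomography up to the breakdown point

### 5.1 The candidate set

Let $m\ge1$ and $\ell\ge2r$. Let $\mathcal F_{m,\ell}$ consist of all functions
$$F(s_{A_1},\ s_{A_1}+\dots+s_{A_m}),$$
where the $A_j$ are Hermitian of rank at most $\ell$ and $F:\{0,1\}\times\{0,\dots,m\}\to[0,1]$. Write $\hat{\mathbb E}f$ for the average of $f$ over the reported, rescaled outcomes of the uniform POVM. For a tolerance $\gamma'$, the *candidate set* is
$$K=\{\tau\text{ a state of rank at most }r:\ |\mathbb E_\tau f-\hat{\mathbb E}f|\le\gamma'\text{ for all }f\in\mathcal F_{m,\ell}\}.$$

**Lemma 11.** *Suppose there are at least $Cd\ell m\log(2m)/\eta^2$ outcomes, of which at most a $(\gamma'-\eta)$-fraction are changed. Then $\rho\in K$ with probability at least $0.995$. For any data, all $\tau,\tau'\in K$ satisfy $\|\tau-\tau'\|_{\rm HS}\le12\gamma'$.*

*Proof.* Write $A=VV^\dagger-WW^\dagger$ with $V,W\in\mathbb C^{d\times\ell}$. For fixed $g$, $Z_A(g)$ is a quadratic polynomial in $p=4d\ell$ real parameters. By Warren's theorem [War68], $N\ge p$ such polynomials have at most $(CN/p)^p$ sign patterns.

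The members of $\mathcal F_{m,\ell}$ with Boolean $F$ thus have at most $4^{m+1}(CN/p)^{pm}$ patterns on $N$ points. Their VC dimension is $O(d\ell m\log(2m))$. By the VC theorem, their clean empirical means are all within $\eta$ of the true means, with probability at least $0.995$. The other members are convex combinations of these. Corruption moves each empirical mean by at most $\gamma'-\eta$, so $\rho\in K$.

For the last claim, the test $s_{\tau-\tau'}$ gives $\mathbb E(Z_{\tau-\tau'})_+\le2\gamma'$. Apply Lemma 7(i). ∎

### 5.2 Balanced tests

Let $s_1,\dots,s_m$ be Boolean functions with average $\bar s$, and suppose $\alpha=\mathbb E\bar s\in(0,1)$. Define the *balanced tests*
$$\tilde s_j=\begin{cases}s_j\,\alpha/\bar s,&\bar s\ge\alpha,\\[2pt]1-(1-s_j)\dfrac{1-\alpha}{1-\bar s},&\bar s<\alpha.\end{cases}$$
Checking the two cases shows that, at every point,
$$0\le\tilde s_j\le1,\qquad\frac1m\sum_j\tilde s_j=\alpha,\qquad|\tilde s_j-s_j|\le\frac{|\bar s-\alpha|}{\min\{\alpha,1-\alpha\}}.\tag{4}$$

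The next lemma is the source of the sharp constants. The triangle inequality would give $2\gamma'$ on its right side.

**Lemma 12.** *Let $\tau_0,\dots,\tau_m\in K$. Let $A_1,\dots,A_m$ be nonzero Hermitian matrices of rank at most $\ell$, and let $\bar s=\frac1m\sum_js_{A_j}$. Then*
$$\frac1m\sum_{j=1}^m\mathbb E[s_{A_j}Z_{\tau_j-\tau_0}]\le\gamma'\big(1+432\operatorname{sd}(\bar s)\big).$$

*Proof.* Balance the tests $s_j=s_{A_j}$. Each $\tilde s_j$ belongs to $\mathcal F_{m,\ell}$. By (4), both $\frac1m\sum_j\mathbb E_{\tau_0}\tilde s_j$ and $\frac1m\sum_j\hat{\mathbb E}\tilde s_j$ equal $\alpha$. Therefore
$$\frac1m\sum_j\mathbb E[\tilde s_jZ_{\tau_j-\tau_0}]=\frac1m\sum_j\big(\mathbb E_{\tau_j}\tilde s_j-\hat{\mathbb E}\tilde s_j\big)\le\gamma'.$$
By (4) and Lemma 7(i), $\|\tilde s_j-s_j\|_2\le36\operatorname{sd}(\bar s)$. By Lemma 11, $\|Z_{\tau_j-\tau_0}\|_2\le12\gamma'$. Cauchy–Schwarz bounds the cost of replacing $\tilde s_j$ by $s_j$. ∎

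### 5.3 Proof of Theorem 1(a)

> **Algorithm 1.** Set $\delta=(1-\theta)/10$, $m=\lceil(216/\delta)^2\rceil$, $\ell=2r$ and $\gamma'=(1+\delta)\gamma$. Measure every copy with the uniform POVM and form $K$. Output a state $\hat\rho$ that minimizes $\max_{\tau\in K}T(\tau,\hat\rho)$.

By Lemma 11 with $\eta=\delta\gamma$, we may assume $\rho\in K$. It suffices to exhibit one state within the claimed distance of all of $K$. Fix $\tau_0\in K$ and set
$$\varepsilon_0=(1+2\delta)\frac{\gamma'}{\kappa_r},\qquad L=\frac{108^2}\delta\cdot\frac{\gamma'}{\kappa_r}.$$

Consider the pairs $(\tau,P)$ in which $\tau\in K$, $P$ is a projector of rank between 1 and $r$, and $\langle P,\tau-\tau_0\rangle\ge0$. Since $\kappa_k$ decreases, Lemma 7(ii) gives $\mathbb E[s_PZ_{\tau-\tau_0}]\ge\kappa_r\langle P,\tau-\tau_0\rangle$ for each such pair.

Let $\mu$ be a finitely supported distribution on these pairs, and let $\lambda=\|\mathbb E_\mu P\|_{\rm op}$. Apply Lemma 12 to $m$ independent draws from $\mu$, and take expectations using Lemma 7(iii):
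$$\mathbb E_\mu\langle P,\tau-\tau_0\rangle\le\frac{\gamma'}{\kappa_r}\big(1+\delta+216\sqrt\lambda\big)\le\varepsilon_0+L\lambda .$$
The last step uses $216\sqrt\lambda\le\delta+108^2\lambda/\delta$.

Because $\lambda=\max_\sigma\mathbb E_\mu\langle P,\sigma\rangle$, Fact 6 gives a single state $\sigma$ with
$$\langle P,\ \tau-\tau_0-L\sigma\rangle\le\varepsilon_0$$
for all these pairs. The inequality is trivial when $\langle P,\tau-\tau_0\rangle\le0$. So it holds for all $\tau\in K$ and all projectors of rank at most $r$.

Let $\omega=(\tau_0+L\sigma)/(1+L)$. Then $(1+L)(\tau-\omega)=(\tau-\tau_0-L\sigma)+L\tau$, and (1) gives
$$T(\tau,\omega)\le\frac{\varepsilon_0+L}{1+L}=\frac{\varepsilon_0+L}{(\varepsilon_0+L)+(1-\varepsilon_0)} .$$
Finally, $\varepsilon_0\le\theta+4\delta=1-6\delta$ and $\varepsilon_0+L=O(\theta/\delta)$. This is the claimed bound. ∎

## 6 A two-round algorithm with the sharp error

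We now prove the upper bound in Theorem 2. Fix $\delta\le1/10$. Choose $m$ and $\zeta>0$, depending only on $\delta$, so that
$$12\zeta+432\sqrt{1/(4m)+\zeta}\le\delta/2.\tag{5}$$
Set $\ell=(m+1)r$, $\gamma'=(1+3\delta)\gamma$ and $n_2=\lfloor\delta n/m\rfloor$.

Let $\mathcal B$ be the set of Hermitian $B$ with $\|B\|_{\rm op}\le1$ and $\|B\|_{\rm HS}\le\sqrt{2r}$. Given orthonormal matrices $A_1,\dots,A_j$, write $B^\perp=B-\sum_i\langle A_i,B\rangle A_i$. The tolerance $w=O_\delta(\gamma/\sqrt r)$ is fixed in the analysis.

> **Algorithm 2.**
>
> 1. Measure $n-mn_2$ copies with the uniform POVM. Form $K$ and pick $\tau_0\in K$. Set $j=0$.
> 2. While some $\tau\in K$ and $B\in\mathcal B$ satisfy
> $$\langle B^\perp,\tau-\tau_0\rangle>\sqrt{2\pi}\,\gamma'\big(\|B\|_{\rm HS}+\delta\sqrt r\big),\tag{6}$$
> compress $B$ to the sum of the ranges of $\tau_0,\dots,\tau_j,\tau$. Then set $\tau_{j+1}=\tau$ and $A_{j+1}=B^\perp/\|B^\perp\|_{\rm HS}$, and increase $j$ by 1.
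> 3. Measure each observable $A_i$ on $n_2$ fresh copies. Let $\hat a_i$ be the mean of the reported eigenvalues.
> 4. Let $K'=\{\tau\in K:|\langle A_i,\tau\rangle-\hat a_i|\le w\text{ for all }i\}$. Output a state $\hat\rho$ that minimizes $\max_{\tau\in K'}T(\tau,\hat\rho)$.

**Lemma 13.** *If $r$ is large in terms of $\delta$, the loop stops with $j<m$, and every $A_i$ has $\|A_i\|_{\rm op}\le C_\delta/\sqrt r$.*

*Proof.* By induction, $A_i$ is supported on the sum of the ranges of $\tau_0,\dots,\tau_i$. So it has rank at most $\ell$ for $i\le m$. The left side of (6) equals $\langle B,(\tau-\tau_0)^\perp\rangle$, which the compression does not change. The compression also increases neither norm of $B$, so (6) remains true.

By (6) and Lemma 11, $\|B^\perp\|_{\rm HS}\ge\sqrt{2\pi}\,\delta\sqrt r/12\ge\delta\sqrt r/5$. The numbers $u_i=\sqrt r\|A_i\|_{\rm op}$ therefore satisfy
$$u_{j+1}\le\frac5\delta\Big(1+\sqrt2\sum_{i\le j}u_i\Big).$$
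Hence $u_i\le C_\delta$ for $i\le m$. For large $r$, Lemma 8 applies to these matrices with our $\zeta$.

Since $\|B^\perp\|_{\rm HS}\le\|B\|_{\rm HS}\le\sqrt{2r}$, inequality (6) also gives
$$\langle A_i,\tau_i-\tau_0\rangle>\sqrt{2\pi}\,\gamma'(1+\delta/\sqrt2).$$
Suppose the loop runs $m$ times. By Lemma 8, the left side of Lemma 12 exceeds $\gamma'(1+\delta/\sqrt2-12\zeta)$, while $\operatorname{sd}(\bar s)^2\le1/(4m)+\zeta$. This contradicts (5). ∎

*Proof of the upper bound in Theorem 2.* We first show that $\rho\in K'$ with probability at least $0.99$, once $n$ is at least a large $\delta$-dependent multiple of $dr/\gamma^2$.

At most a $(1+2\delta)\gamma$-fraction of the first round is changed, so Lemma 11 applies with $\eta=\delta\gamma$. In the second round, all outcomes have absolute value at most $C_\delta/\sqrt r$. Corruption thus moves $\hat a_i$ by at most $2C_\delta\gamma n/(n_2\sqrt r)$. By Hoeffding's inequality, all sampling errors are at most $C_\delta\gamma/\sqrt r$ with probability at least $0.995$. We take $w$ to be the sum of these two bounds.

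It remains to bound the radius of $K'$. By (1) and Fact 6, the radius is the supremum of
$$v(\mu)=\mathbb E_\mu\langle P,\tau\rangle-\|\bar P\|_{\rm op},\qquad\bar P=\mathbb E_\mu P.$$
Here $\mu$ ranges over finitely supported distributions on pairs with $\tau\in K'$ and $P$ a projector of rank at most $r$.

Fix $\mu$ and let $x=\operatorname{Tr}\bar P/d\le r/d$. Since $\|\bar P\|_{\rm op}\ge x$, we have $v(\mu)\le1-x$.

For a second bound, let $B=P-\bar P$. Then $B\in\mathcal B$, $\mathbb E_\mu B=0$, and
$$\mathbb E_\mu\|B\|_{\rm HS}^2=\operatorname{Tr}\bar P-\operatorname{Tr}\bar P^2\le dx(1-x).$$
Using $\|\bar P\|_{\rm op}\ge\langle\bar P,\tau\rangle$, and then $\mathbb E_\mu B=0$,
$$v(\mu)\le\mathbb E_\mu\langle B,\tau\rangle=\mathbb E_\mu\langle B^\perp,\tau-\tau_0\rangle+\sum_i\mathbb E_\mu\big[\langle A_i,B\rangle(\langle A_i,\tau\rangle-\hat a_i)\big].$$
The loop has stopped, so the first term is at most $\sqrt{2\pi}\,\gamma'(\sqrt{dx(1-x)}+\delta\sqrt r)$. The sum is at most $m\sqrt{2r}\,w=O_\delta(\gamma)$, which is below $\delta\gamma\sqrt r$ for large $r$. Combining the two bounds on $v(\mu)$,
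$$v(\mu)\le(1+3\delta)\Psi(x)+O(\delta\gamma\sqrt r)\le(1+3\delta)\Phi+O(\delta\gamma\sqrt r).$$

Finally, $\Phi\ge\Psi(\min\{r/d,1/2\})\ge\min\{1/2,\gamma\sqrt r\}$. If $\gamma^2r\le1/\delta$, the additive term is therefore $O(\sqrt\delta)\Phi$. If $\gamma^2r>1/\delta$, then $x_*=1/(1+a^2)\le\delta$ and $\Phi=1-x_*$, so the trivial error 1 is at most $\Phi/(1-\delta)$. Rescaling $\delta$ proves the theorem. ∎

## 7 An efficient algorithm for pure states

We prove Theorem 4. Let $\delta=(1/e-\gamma)/10$. For a large universal constant $C$, set
$$m=\lceil4/\delta^2\rceil,\qquad b=\lceil C/\delta^4\rceil,\qquad J=\lceil Cb\log b\rceil.$$
We may assume that $b$ divides $d$. Otherwise we enlarge the space, and at the end compress and renormalize the output, which cannot lower the fidelity.

Let $\mathcal N$ be a finite $(1/b)$-net, in trace distance, of the pure states on $\mathbb C^b$. Each test $s_\psi$ with $\psi\in\mathcal N$ has Gaussian mean $1/e$. Balance the tests of every $m$-tuple from $\mathcal N$, and let $\mathcal T$ be the finite set of all resulting functions $\tilde s_j-1/e$. Set $N=\lceil C|\mathcal T|/\delta^4\rceil$. All these objects, and the numbers $\mathbb E_\psi f$ for $\psi\in\mathcal N$ and $f\in\mathcal T$, depend only on $\gamma$.

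> **Algorithm 3.**
>
> 1. Draw Haar unitaries $U_1,\dots,U_J$. Split the coordinates into $d/b$ blocks of size $b$. A *cell* $u$ is a pair consisting of an index $j$ and a block.
> 2. For each $j$, take $Nd/b$ copies. Apply $U_j$, measure the block, and apply the uniform POVM inside that block. Rescale the reported vectors as in Section 3.2, in dimension $b$.
> 3. Let $\hat{\mathbb E}_uf$ be $1/N$ times the sum of $f$ over the outcomes reported in cell $u$. Define $\operatorname{cost}_u(\psi)=\max_{f\in\mathcal T}(\mathbb E_\psi f-\hat{\mathbb E}_uf)$. Find a state $\sigma_u$ on $\mathbb C^b$ such that
> $$\operatorname{cost}_u(\psi)+\langle\psi|\sigma_u|\psi\rangle/\delta\ge1/e-3\delta\quad\text{for all }\psi\in\mathcal N.\tag{7}$$
> 4. Let $H=\frac1J\sum_jU_j^\dagger\big(\bigoplus_u\sigma_u\big)U_j$, where the direct sum runs over the cells with index $j$. Let $S$ be the part of $H$ on its top $b$ eigenvectors. Output $S/\operatorname{Tr}S$.

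The algorithm uses $n=JNd/b$ copies, and there are $n/N$ cells.

**Lemma 14.** *For any reported data, a state satisfying (7) can be found by exhaustive search over a set that depends only on $\gamma$.*

*Proof.* For a tuple $\psi_1,\dots,\psi_m$, the functions $f_j=\tilde s_j-1/e$ sum to zero at every point. So their empirical terms cancel. By Lemma 7(ii), (4), Cauchy–Schwarz and $\mathbb E|\langle g|\psi_j\rangle|^4=2$,
$$\frac1m\sum_j\operatorname{cost}_u(\psi_j)\ge\frac1m\sum_j\mathbb E_{\psi_j}f_j\ge\frac1e-e\sqrt2\,\operatorname{sd}(\bar s).$$
Draw the tuple independently from a distribution $\mu$ on $\mathcal N$, and let $\lambda=\big\|\mathbb E_\mu|\psi\rangle\langle\psi|\big\|_{\rm op}$. Lemma 7(iii) gives
$$\mathbb E_\mu\operatorname{cost}_u(\psi)\ge1/e-\delta-2\sqrt\lambda\ge1/e-2\delta-\lambda/\delta.$$
By Fact 6, some state satisfies (7) with $2\delta$ in place of $3\delta$. Any $\delta^2$-net of the states on $\mathbb C^b$ therefore contains a solution. ∎

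The running time is thus $O_\gamma(d^3)$. Next we show that the adversary cannot create many large eigenvalues.

**Lemma 15.** *There is a universal constant $C_0$ such that, with probability at least $0.995$ over the $U_j$, the top $b$ eigenvalues of $H$ sum to at most $C_0$ for every choice of the states $\sigma_u$.*

*Proof.* For $W\in\mathbb C^{d\times b}$ and a cell $u$ with index $j$, let $W_u$ be the corresponding $b\times b$ block of $U_jW$. Define the norm
$$\|W\|_\star=\Big(\frac1J\sum_u\|W_u\|_{\rm op}^2\Big)^{1/2}\le\|W\|_{\rm HS}.$$
Then $\operatorname{Tr}[W^\dagger HW]\le\|W\|_\star^2$. It suffices to bound this norm on all isometries.

Fix an isometry $W$. For unit vectors $y,y'$, the variable $\langle y|W_u|y'\rangle$ is distributed as a coordinate of a random unit vector in $\mathbb C^d$. It is therefore subgaussian at scale $O(1/\sqrt d)$. A union bound over $1/4$-nets of size $9^{2b}$ gives $\mathbb E\|W_u\|_{\rm op}^2=O(b/d)$. Hence $\mathbb E\|W\|_\star=O(1)$.

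As a function of $(U_1,\dots,U_J)$, the quantity $\|W\|_\star$ is $J^{-1/2}$-Lipschitz. By Fact 5, it exceeds its mean by 1 with probability at most $e^{-dJ/12}$. The isometries have a 1-net in Hilbert–Schmidt norm of size at most $(3\sqrt b)^{2db}$. By the choice of $J$, a union bound covers this net. Passing from the net to all isometries adds at most 1. ∎

*Proof of Theorem 4.* Write the block of $U_j|\phi\rangle$ in cell $u$ as $\sqrt{w_ub/d}\,|\psi_u\rangle$, with $\psi_u$ a unit vector. The Beta law of the block weight gives $\mathbb Ew_u=1$ and $\operatorname{Var}w_u\le1/b$.

Let $\psi_u'$ be the point of $\mathcal N$ nearest to $\psi_u$. Let $\hat{\mathbb E}^0_u$ be defined like $\hat{\mathbb E}_u$, but from the clean outcomes. Then
$$\operatorname{cost}_u(\psi_u')\le\frac1b+|w_u-1|+\max_f\big|w_u\mathbb E_{\psi_u}f-\hat{\mathbb E}_u^0f\big|+\max_f\big(\hat{\mathbb E}_u^0f-\hat{\mathbb E}_uf\big).$$

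Given the unitaries, $\hat{\mathbb E}_u^0f$ has mean $w_u\mathbb E_{\psi_u}f$ and variance at most $w_u/N$. So the first three terms have total expectation at most $1/b+1/\sqrt b+\sqrt{|\mathcal T|/N}$. By Markov's inequality, with probability at least $0.995$ their sum averages to at most $\delta^2$ over the cells.

Every $f\in\mathcal T$ takes values in $[-1/e,\,1-1/e]$. Removing an outcome from a cell raises the last term by at most $(1-1/e)/N$, and inserting one raises it by at most $1/(eN)$. Each corruption is one removal and one insertion. So the last term averages to at most $\gamma$ over the $n/N$ cells.

By (7), the average of $\langle\psi_u'|\sigma_u|\psi_u'\rangle$ is at least $\delta(1/e-3\delta-\gamma-\delta^2)\ge6\delta^2$. Therefore
$$\langle\phi|H|\phi\rangle=\operatorname*{avg}_u\ w_u\langle\psi_u|\sigma_u|\psi_u\rangle\ge6\delta^2-\frac1b-\operatorname*{avg}_u|w_u-1|\ge5\delta^2 .$$
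By Lemma 15, $\operatorname{Tr}S\le C_0$ and $H-S\preceq(C_0/b)I\preceq\delta^2I$. Hence $\langle\phi|\hat\rho|\phi\rangle\ge4\delta^2/C_0$, with total failure probability at most $0.01$. ∎
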